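\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\EH}{E_{\mathrm H}}
\newcommand{\Er}{E_{\mathrm{BH}}}
\newcommand{\EF}{E_{\mathrm F}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem*{defn*}{Definition}
\newtheorem{cons}{Construction}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Strong converse exponents of random wiretap codes]{Strong Converse Exponents of Random Wiretap Codes:\\ A Sharp Factor of Two and a Failure of Convexity}
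\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shen, Gao, and Cheng [arXiv:2202.10263] gave an exponential strong converse for the trace-distance leakage of i.i.d.\ random codes over classical-quantum wiretap channels. We show how far it can be improved in finite dimensions. With $M$ messages the leakage is at most $1-1/M$, so their bound needs a correction, and we study the exponent at which the expected leakage approaches this maximum. It lies between their exponent and twice their exponent, and the factor two is optimal. It equals the Burnashev--Holevo exponent at message rate zero, their exponent above an explicit rate, and Forney's list exponent at all rates when the eavesdropper's states commute or are irreducibly covariant.

Our main construction shows that no formula of this kind holds in general. For a family of symmetric channels with a qutrit error flag, we compute the exponent at one randomness rate and all message rates, up to an additive constant independent of the alphabet size. For large alphabets it is not convex in the message rate. Hence it is not the Legendre transform of any R\'enyi quantity, regularized or not. The same family refutes the operator version of Forney's bound. It also gives, for every $m$, a channel on which some $m$-wise independent codebooks have a strictly smaller exponent than i.i.d.\ codebooks, whereas $3$-wise independence determines the exponent for commuting states.
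\end{abstract}
\maketitle

\section{Introduction}

A \emph{wiretap code} hides a message by assigning many codewords to it and sending one of them at random. When this randomness has rate above the mutual information of the eavesdropper (Eve), a random code leaks exponentially little; see \cite{SGC22} for quantum eavesdroppers and \cite{BTM17} for exact classical exponents. Below that rate, Shen, Gao, and Cheng \cite{SGC22} derived an exponential strong converse from their bound on privacy amplification. Their exponent for privacy amplification is now known to be exact \cite{RC26,CGLQ26}, and so is the corresponding exponent for soft covering \cite{CG24,CGLQ26}. One might expect the wiretap exponent to be exact as well. The purpose of this paper is to show that it is not, to find how much can be gained, and to exhibit a quantum obstruction to any formula of the usual type.

We fix a distribution $p$ on a finite alphabet $\mathcal X$ and finite-dimensional states $\sigma_x$ received by Eve. For $n$ channel uses we write $\sigma_{x^n}=\sigma_{x_1}\otimes\cdots\otimes\sigma_{x_n}$.

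\begin{defn*}[Random wiretap code]
Let $M\geq2$, $L\geq1$, and $N=ML$. A codebook consists of $N$ random words in $\mathcal X^n$, each with law $p^{\otimes n}$; they are independent unless we say otherwise. Let $\tau_1,\dots,\tau_N$ be Eve's states for these words. Independently, draw $h:[N]\to[M]$ uniformly among the balanced functions, that is, those whose fibers all have size $L$. The leakage is
\[
d_1:=\frac1{2M}\sum_{m\in[M]}\|\omega_m-\bar\omega\|_1,\qquad
\omega_m:=\frac1L\sum_{i\in h^{-1}(m)}\tau_i,\qquad \bar\omega:=\frac1M\sum_{m\in[M]}\omega_m .
\]
\end{defn*}

This is the security index of \cite[Section 4]{SGC22}. Its reference state $\bar\omega$ belongs to the codebook, so it is random and depends on $M$. Let $\omega_m'$ be the average of the $M-1$ states $\omega_{m'}$ with $m'\neq m$. Then $\omega_m-\bar\omega=(1-1/M)(\omega_m-\omega_m')$, and thus $d_1\leq1-1/M$. We measure the distance from this maximum by the \emph{deficit}
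\begin{equation}\label{eq:deficit}
\Delta:=1-\frac{M}{M-1}\,\Ex[d_1],\qquad\text{so that}\qquad 1-\Ex[d_1]=\frac1M+\Big(1-\frac1M\Big)\Delta .
\end{equation}
For code sizes with $\frac1n\log L\to R$ and $\frac1n\log M\to r$, let $E^-(R,r)$ and $E^+(R,r)$ be the limit inferior and the limit superior of $-\frac1n\log\Delta$. Our statements hold for every such sequence of sizes. By \eqref{eq:deficit}, the exponents of $1-\Ex[d_1]$ are $\min\{r,E^\pm(R,r)\}$.

Our first result locates these exponents for every channel (Theorem~\ref{theo:general}):
\[
\EH(R)\leq E^\pm(R,r)\leq\Er(R)\leq2\EH(R),
\qquad
E^\pm(R,r)=\begin{dcases}\Er(R),&r=0,\\ \EH(R),&R+r>\kappa.\end{dcases}
\]
Here $\EH$ is the exponent of \cite{SGC22}, which has the form of Hayashi's channel coding exponent \cite{Hay07}, and $\Er$ is the Burnashev--Holevo exponent \cite{BH98}. The threshold $\kappa$ is single-letter (see Section~\ref{sec:notation} for the definitions). If Eve's states commute or are irreducibly covariant, we obtain the whole curve (Theorem~\ref{theo:forney}):
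\[
E^\pm(R,r)=\EF(R,r),
\]
where $\EF$ is Forney's list decoding exponent \cite{For68}. It follows that the factor two cannot be lowered (Corollary~\ref{coro:two}).

Each of $\EH$, $\Er$, and $\EF$ is a supremum of affine functions of the rates. One would therefore look for a quantum R\'enyi quantity that gives the general exponent in the same way. Our main result shows that there is none. For an integer $k\geq1$ and a power of two $z\geq4$, we construct a channel for which (Theorem~\ref{theo:example})
\[
E^\pm\big(\log z,\,(2k+2-\delta)\log z\big)=\left(2k+1+\min\Big\{k\delta_+,\frac{1+\delta_+}{2k+3}\Big\}\right)\log z+O_k(1)
\]
for all $\delta\leq2k+2$, where $\delta_+=\max\{\delta,0\}$. As the message rate grows, the leading term first decreases slowly, then falls with slope $-k$, and then stays constant. The steep part arises because a group of almost parallel vectors can span a direction to which each of them is almost orthogonal. The probability of such a group is not fixed by independence of low order. Accordingly, for large $z$, suitable $(k-1)$-wise independent codebooks have a different exponent (Corollary~\ref{coro:nogo}).

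Section~\ref{sec:notation} collects the notation. Section~\ref{sec:general} proves the bounds for all channels, and Section~\ref{sec:forney} treats commuting and covariant states. Section~\ref{sec:example} contains the construction, and Section~\ref{sec:conclusion} says what remains open. Four auxiliary statements are proved in Appendix~\ref{sec:proofs}.

\subsection{Comparison with existing results}

Theorem 5 of \cite{SGC22}, in the version of February 2022, states that $\Ex[d_1]\geq1-5\e^{-n\EH(\frac1n\log L)}$ for all $L$ and $M$. By \eqref{eq:deficit}, this fails for large $n$ whenever $r<\EH(R)$; see Remark~\ref{rem:error}. A bound of this form is true for the deficit, and that correction can also be deduced from the soft covering bound of Cheng and Gao \cite{CG24}.

The closest exact results are those of Regula and Cheng \cite{RC26} and of Cheng, Gao, Li, and Qiu \cite{CGLQ26}. They concern privacy amplification and, in the second paper, soft covering and related tasks. There the reference state is not random, and the problem reduces to a single binary test between product states. Soft covering corresponds to $M=\infty$ in our setting, so it does not show the dependence on $r$. Cheng, Hirche, and Tomamichel \cite{CHT26} determine a different strong converse exponent, for optimal codes above the private capacity, under a criterion that combines decoding and secrecy.

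For classical channels, exact erasure and list exponents of random codes were studied in \cite{SM11,HWM16}, and our calculation with types in Section~\ref{sec:forney} is of that kind. The new point in that section is that Forney's exponent governs the leakage. The classical counterparts of the case $r=0$ are the theorems of Gallager \cite{Gal73} and Merhav \cite{Mer14}. That the quantum testing error need not be subadditive over a sum of alternatives was shown by Mosonyi, Szil\'agyi, and Weiner \cite{MSW22}. Section~\ref{sec:example} produces such an effect when the hypothesis and all its alternatives come from one i.i.d.\ ensemble, and computes the resulting exponent to leading order.

\section{Notation and Information Quantities}\label{sec:notation}

Logarithms are natural and $[M]=\{1,\dots,M\}$. Powers of a positive semidefinite operator are taken on its support, so $A^0$ is the support projection. We assume without loss of generality that $p$ has full support and that $\sigma:=\sum_xp(x)\sigma_x$ is invertible. A codebook is \emph{$m$-wise independent} if any $m$ or fewer of its words are independent.

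Put $\Sigma_\alpha:=\sum_xp(x)\sigma_x^\alpha$ and define
\begin{align*}
\EH(R)&:=\max_{0\leq s\leq1}\big\{-sR-\log\Tr[\Sigma_{1-s}\,\sigma^s]\big\},\\
\Er(R)&:=\max_{0\leq t\leq1}\big\{-tR-\log\Tr\big[(\Sigma_{1/(1+t)})^{1+t}\big]\big\},\\
\EF(R,r)&:=\sup_{0\leq s\leq t\leq1,\ t>0}\big\{sr-t(R+r)-\log\Tr\big[\Sigma_{1-s}(\Sigma_{s/t})^t\big]\big\}.
\end{align*}
With $s=(1-\alpha)/\alpha$, the first expression becomes the exponent $\sup_{1/2<\alpha<1}\frac{1-\alpha}{\alpha}(I^\downarrow_{2-1/\alpha}(X{:}E)-R)$ of \cite{SGC22}. It is positive exactly when $R<I(X{:}E)$. We also define
\[
\kappa:=\lambda_{\max}\Big(\sum_xp(x)Z_x\log Z_x\Big),\qquad Z_x:=\sigma^{-1/2}\sigma_x\sigma^{-1/2}.
\]
Since $\sum_xp(x)Z_x=\id$, we have $\kappa\leq\max_x\log(1/p(x))$.

For $A,B\geq0$, the optimal testing error is
\[
\Tr[A\wedge B]:=\min_{0\leq T\leq\id}\Tr[A(\id-T)+BT]=\tfrac12\big(\Tr[A+B]-\|A-B\|_1\big).
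\]
It is monotone in each argument, jointly concave, jointly homogeneous, and additive over direct sums. In this notation $\Delta=\Ex\Tr[\omega_1\wedge\omega_1']$. Write $P_u(A)$ for the eigenprojection of $A$ at $u$. We use three known inequalities, taken from \cite{ANSV08}, \cite{NS09}, and \cite[Appendix A.1]{SGC22}, respectively:
\begin{align}
\Tr[A\wedge B]&\leq\Tr[A^{1-s}B^s],\qquad 0\leq s\leq1,\label{eq:chernoff}\\
\Tr[A\wedge B]&\geq\frac12\sum_{u,\lambda>0}\min\{u,\lambda\}\Tr[P_u(A)P_\lambda(B)],\label{eq:ns}\\
\Tr[A\wedge B]&\geq\Tr\big[A(A+B)^{-1/2}B(A+B)^{-1/2}\big].\label{eq:pgm}
\end{align}
We also use Rotfel'd's inequality $\Tr[(A+B)^\beta]\leq\Tr[A^\beta]+\Tr[B^\beta]$ for $0\leq\beta\leq1$ \cite{Bha97}.

\section{Strong Converse for Random Wiretap Codes}\label{sec:general}

The following theorem corrects the bound of \cite{SGC22} and limits every possible improvement of it.

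\begin{theo}[Bounds for all channels]\label{theo:general}
For i.i.d.\ codebooks and all $n\geq1$, $L\geq1$, and $M\geq2$,
\begin{equation}\label{eq:corrected}
\Ex[d_1]\geq\Big(1-\frac1M\Big)\Big(1-4\,\e^{-n\EH(\frac1n\log L)}\Big).
\end{equation}
For all $R,r\geq0$,
\[
\max\{\EH(R),\Er(R+r)\}\leq E^-(R,r)\leq E^+(R,r)\leq\Er(R)\leq2\EH(R).
\]
In particular, $E^\pm(R,0)=\Er(R)$. Moreover, $E^\pm(R,r)=\EH(R)$ if $R+r>\kappa$ or if all $\sigma_x$ are pure.
\end{theo}

\begin{remark}\label{rem:error}
In \cite{SGC22} the hash function is drawn from a strongly $2$-universal family and is balanced with probability at least $1-1/N$. For an i.i.d.\ codebook, the law of $d_1$ is the same for every balanced function. By \eqref{eq:deficit}, the unbalanced event changes $1-\Ex[d_1]$ by at most a factor of two. The exponents $\min\{r,E^\pm\}$ therefore apply to that protocol as well.

For a concrete counterexample to \cite[Theorem 5]{SGC22}, let Eve receive a uniform letter from an alphabet of size $32$ without noise, and take $n=1$ and $M=L=2$. The stated lower bound is $11/16$, whereas $\Ex[d_1]\leq\frac34\cdot\frac12+\frac14=10/16$. The proof there treats an exponentiated R\'enyi information as linear in the input distribution, although its reference state depends on that distribution.
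\end{remark}

The proof needs three auxiliary statements. The first replaces the bins by tests of one codeword against all the others.

\begin{prop}[One-shot reduction]\label{prop:reduction}
For any distribution of the codebook, let
\[
\Gamma:=\frac1N\sum_{i\in[N]}\Ex\Tr[\tau_i\wedge B_i],\qquad B_i:=\frac1M\sum_{j\neq i}\tau_j .
\]
Then $\frac16\Gamma\leq\Delta\leq4\Gamma$.
\end{prop}

The upper bound follows the pretty-good measurement argument of \cite{SGC22}. The lower bound adapts the quadratic tests and conditional second moments of \cite{RC26,CGLQ26}. It matters here that the term $j=i$ is absent, since it would hide every deficit smaller than $1/M$. The next lemma is an operator form of the second moment method, and the one after it is the usual change of measure.

\begin{lemm}[A second moment inequality]\label{lemm:second}
Let $A_j\geq0$ be finitely many pairwise independent random matrices. Put $S=\sum_jA_j$ and $\Psi=\sum_j\Ex[A_j(\id+A_j)^{-1}]$. Then
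$\Ex[S(\id+S)^{-1}]\geq\Psi(\id+\Psi)^{-1}$.
\end{lemm}

\begin{lemm}[Tilting]\label{lemm:tilt}
Let $Y_n$ be real random variables such that $\frac1n\log\Ex[\e^{tY_n}]$ converges to a finite differentiable function $\phi(t)$ on an open interval containing $[0,1]$. Then $\frac1n\log\Ex[\min\{1,\e^{Y_n}\}]\to\min_{0\leq t\leq1}\phi(t)$.
\end{lemm}

These statements are proved in Appendices~\ref{app:reduction}--\ref{app:tilt}.

\begin{proof}[Proof of Theorem~\ref{theo:general}]
By Proposition~\ref{prop:reduction}, it suffices to estimate $\Gamma$.

\emph{Step 1: lower bounds on $E^-$.} The operator $B_i$ is independent of $\tau_i$, and $\Ex[B_i]\leq L\sigma^{\otimes n}$. Concavity and \eqref{eq:chernoff} give $\Gamma\leq L^s(\Tr[\Sigma_{1-s}\sigma^s])^n$. This proves \eqref{eq:corrected} and $E^-\geq\EH(R)$.

Next, let $\{\Pi_i\}$ be a decoder for the $N$ codewords with average error probability $\varepsilon$. Using $\Pi_i$ as the $i$-th test gives $\Gamma\leq2\Ex[\varepsilon]$. Cheng and Liu \cite[Theorem 3.2]{CL25} proved that the optimal decoder of an i.i.d.\ codebook satisfies $\Ex[\varepsilon]\leq1.102\,\e^{-n\Er(\frac1n\log N)}$. Hence $E^-\geq\Er(R+r)$.

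\emph{Step 2: the upper bound on $E^+$.} Let $Q_u:=\Ex[P_u(\tau_1)]$ for $u>0$. Only polynomially many $Q_u$ are nonzero. We have
\begin{equation}\label{eq:lower}
\Gamma\overset{(a)}{\geq}\frac1{2N}\sum_{i,u}u\,\Ex\Tr\big[P_u(\tau_i)B_i(B_i+u)^{-1}\big]
\overset{(b)}{\geq}\frac12\sum_uu\Tr\big[Q_u\Psi_u(\id+\Psi_u)^{-1}\big],
\end{equation}
where
\[
\Psi_u:=(N-1)\sum_{v>0}\frac{v}{v+Mu}\,Q_v .
\]
Here (a) is \eqref{eq:ns} together with $\min\{u,\lambda\}\geq u\lambda/(u+\lambda)$. Inequality (b) is Lemma~\ref{lemm:second} with $A_j=\tau_j/(Mu)$, applied conditionally on the $i$-th codeword. Note that \eqref{eq:lower} uses only $3$-wise independence.

Keeping only the term $v=u$ gives $\Psi_u\geq\frac{N-1}{M+1}Q_u\geq\frac L3Q_u$. Since $y\mapsto y/(1+y)$ is operator monotone,
\[
\Gamma\geq\frac18\sum_uu\Tr\big[Q_u\min\{\id,LQ_u\}\big]=\frac18\Ex[\min\{1,\e^{Y_n}\}].
\]
In the last expression $Y_n=\log(L\lambda)$, and the pair $(u,\lambda)$ has probability $u\lambda\Tr[P_\lambda(Q_u)]$. These probabilities sum to $\Ex\Tr[\tau_1]=1$. For $-1<t<2$,
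\[
\Ex[\e^{tY_n}]=L^t\sum_u\Tr\big[(u^{1/(1+t)}Q_u)^{1+t}\big],\qquad\text{while}\qquad\sum_uu^{1/(1+t)}Q_u=\Sigma_{1/(1+t)}^{\otimes n}.
\]
For $\nu$ operators $X_u\geq0$ and $0<\beta<3$ we have
\[
\nu^{-1}\sum_u\Tr[X_u^\beta]\leq\Tr\Big[\Big(\sum_uX_u\Big)^\beta\Big]\leq\nu^2\sum_u\Tr[X_u^\beta].
\]
The left inequality is monotonicity. The right one follows from Rotfel'd's inequality if $\beta\leq1$ and from convexity if $\beta\geq1$. Thus Lemma~\ref{lemm:tilt} applies with $\phi(t)=tR+\log\Tr[(\Sigma_{1/(1+t)})^{1+t}]$, which is smooth because every $\Sigma_\alpha$ is invertible. This yields $E^+\leq\Er(R)$.

\emph{Step 3: comparison of the exponents.} For $t\in[0,1]$ put $s=t/(1+t)$. H\"older's inequality gives $(\Tr[\Sigma_{1-s}\sigma^s])^{1+t}\leq\Tr[(\Sigma_{1-s})^{1+t}]$. Hence
\[
-tR-\log\Tr\big[(\Sigma_{1/(1+t)})^{1+t}\big]\leq(1+t)\big(-sR-\log\Tr[\Sigma_{1-s}\sigma^s]\big)\leq2\EH(R).
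\]
If all $\sigma_x$ are pure, then $\Sigma_\alpha=\sigma$ for every $\alpha$, so $\Er=\EH$.

\emph{Step 4: large codebooks.} Suppose $\kappa<\kappa'<R+r$. For a random word $x^n$, let $Z=Z_{x_1}\otimes\cdots\otimes Z_{x_n}$, and let $\hat Z$ be obtained by setting the eigenvalues above $\e^{n\kappa'}$ to zero. For $t>0$,
\[
0\leq\id-\Ex[\hat Z]\leq\e^{-nt\kappa'}\Big(\sum_xp(x)Z_x^{1+t}\Big)^{\otimes n}.
\]
The operator in parentheses has norm $1+t\kappa+O(t^2)$. Choosing $t$ small, we get $\Ex[\hat Z]\geq\id/2$ for large $n$.

We now use the matrix Chernoff bound \cite[Theorem 1.1]{Tro12}. If independent matrices of size $D$ lie between $0$ and $b\id$ and their sum has mean at least $\mu\id$, then the sum is at least $\mu\id/2$ except with probability $D\e^{-\mu/(8b)}$. Apply this to the $N-1$ matrices $\hat Z$ of the codewords $j\neq i$, with $\mu=(N-1)/2$ and $b=\e^{n\kappa'}$. With probability tending to one, $B_i\geq\frac{N-1}{4M}\sigma^{\otimes n}\geq\frac L8\sigma^{\otimes n}$. For large $n$ it follows that
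\[
\Gamma\geq\frac1{16}\Ex\Tr[\tau_1\wedge L\sigma^{\otimes n}]\geq\frac1{32}\Ex[\min\{1,\e^{Y_n'}\}].
\]
The last step is \eqref{eq:ns}, where $Y_n'=\log(L\lambda/u)$ and $(u,\lambda)$ has probability $u\Tr[Q_uP_\lambda(\sigma^{\otimes n})]$. Since $\Ex[\e^{sY_n'}]=L^s(\Tr[\Sigma_{1-s}\sigma^s])^n$ for all real $s$, Lemma~\ref{lemm:tilt} gives $E^+\leq\EH(R)$.
\end{proof}

\section{Application: commuting and covariant states}\label{sec:forney}

When the states commute, $\Gamma$ is the least cost of a list decoder that pays $1$ for missing the transmitted word and $1/M$ for each wrong word in its list. This leads to Forney's exponent. We call the ensemble \emph{irreducibly covariant} if the law of $\sigma_X$, with $X\sim p$, is invariant under conjugation by an irreducible group of unitaries. Uniformly chosen BB84 states after depolarizing noise are an example.

\begin{theo}[Exact exponent]\label{theo:forney}
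We have $E^\pm(R,r)=\EF(R,r)$ for all $R,r\geq0$ in each of the following cases:
\begin{enumerate}[label=\textup{(\roman*)}]
\item the states $\sigma_x$ commute and the codebooks are $3$-wise independent;
\item the ensemble is irreducibly covariant and the codebooks are i.i.d.
\end{enumerate}
\end{theo}

\begin{coro}[The factor two is optimal]\label{coro:two}
There is a sequence of classical channels with uniform inputs such that $\EH(\log2)=\log2$ for each of them, while $E^\pm(\log2,r)\to2\log2$ along the sequence for every fixed $r\geq0$. If $r\geq2\log2$, the exponent of $1-\Ex[d_1]$ also tends to $2\log2$.
\end{coro}

\begin{proof}[Proof of Theorem~\ref{theo:forney}]
We first claim that, conditionally on the $i$-th codeword,
\begin{equation}\label{eq:subadd}
\Ex[B_i^\beta]\leq NM^{-\beta}\Sigma_\beta^{\otimes n},\qquad0\leq\beta\leq1 .
\end{equation}
In case (i), this is subadditivity of $y\mapsto y^\beta$. In case (ii), both sides commute with the $n$-fold product of the group, which is irreducible. They are therefore multiples of the identity, and Rotfel'd's inequality compares their traces. Operator concavity gives $\Ex[B_i^s]\leq(\Ex[B_i^{s/t}])^t$. Together with \eqref{eq:chernoff} and \eqref{eq:subadd}, this yields
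\[
\Gamma\leq N^tM^{-s}\big(\Tr[\Sigma_{1-s}(\Sigma_{s/t})^t]\big)^n,
\]
so $E^-\geq\EF$.

For the reverse inequality, note that in both cases there is an orthonormal basis $\{|y\rangle\}$ in which
\[
\sum_xp(x)P_u(\sigma_x)=\sum_y\mu(u|y)\proj y\qquad\text{for all }u>0.
\]
Write $|u^n|=u_1\cdots u_n$ and $\mu(u^n|y^n)=\prod_l\mu(u_l|y_l)$. Then \eqref{eq:lower} implies
\[
\Gamma\geq\frac18\sum_{y^n,u^n}\mu(u^n|y^n)\,|u^n|\,\min\bigg\{1,\ (N-1)\sum_{v^n}\mu(v^n|y^n)\min\Big\{1,\frac{|v^n|}{M|u^n|}\Big\}\bigg\}.
\]
Consider pairs of distributions $P,P'$ on $\{(y,u):\mu(u|y)>0\}$ with the same marginal $P_Y$. Define
\[
a(P)=\sum_{y,u}P(y,u)\log\frac{\mu(u|y)}{P(u|y)},\qquad b(P)=\sum_{y,u}P(y,u)\log u .
\]
Restrict $(y^n,u^n)$ and $(y^n,v^n)$ to joint types that approach $P$ and $P'$. The standard estimates for type classes, and the identity $\min\{0,A+\min\{0,B\}\}=\min_{0\leq s\leq t\leq1}(tA+sB)$ for real $A,B$, show that $-E^+$ is at least
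\[
\max_{P,P'}\ \min_{0\leq s\leq t\leq1}\Big\{H(P_Y)+a(P)+(1-s)b(P)+t\,a(P')+s\,b(P')+t(R+r)-sr\Big\}.
\]
This function is continuous and concave in $(P,P')$ and affine in $(s,t)$, and both domains are compact and convex. We may therefore exchange the maximum and the minimum.

For $t>0$, we maximize first over the two conditional distributions and then over $P_Y$. The Gibbs variational formula gives
\[
t(R+r)-sr+\log\sum_y\Big(\sum_u\mu(u|y)u^{1-s}\Big)\Big(\sum_v\mu(v|y)v^{s/t}\Big)^t .
\]
The sum over $y$ equals $\Tr[\Sigma_{1-s}(\Sigma_{s/t})^t]$. For $s=t=0$ the maximum is $0$, which is also the limit along $s=t\downarrow0$. Hence $E^+\leq\EF$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:two}]
Let the input $(c,a)$ be uniform on $[4]\times[d]$, with $d\geq2$. Eve receives $(c,y)$, where $y=a$ with probability $1/2$, and otherwise $y$ is uniform on $[d]\setminus\{a\}$. Then
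\[
\Sigma_\alpha=\frac{1+(d-1)^{1-\alpha}}{2^\alpha\cdot4d}\,\id,\qquad
2^s\Tr[\Sigma_{1-s}\sigma^s]=\frac{1+(d-1)^s}{2d^s}.
\]
The last expression decreases in $s$ and equals $1/2$ at $s=1$, so $\EH(\log2)=\log2$. For fixed $s\in(0,1)$ we have $\Tr[\Sigma_{1-s}\Sigma_s]\to1/8$ as $d\to\infty$. Taking $t=1$ in the definition of $\EF$ gives $\liminf_{d}\EF(\log2,r)\geq2\log2-(1-s)r$. Now let $s\uparrow1$ and apply Theorems~\ref{theo:general} and~\ref{theo:forney}.
\end{proof}

\section{A Non-Convex Strong Converse Exponent}\label{sec:example}

We now add a quantum flag to a symmetric channel. The flag tells Eve, imperfectly, whether an error has occurred.

\begin{cons}\label{cons}
Let $k\geq1$ be an integer and let $z\geq4$ be a power of two. Put $f=z^{2k+1}$, $d=z^2$, and $\epsilon=z^{-(2k+1)}$. In $\mathbb C^3$ take the linearly independent unit vectors
\[
|\psi_\pm\rangle=\sqrt{1-1/z}\,|0\rangle\pm\sqrt{1/z}\,|1\rangle,\qquad|\varphi\rangle=\tfrac1{\sqrt2}\big(|1\rangle+|2\rangle\big).
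\]
The input $x=(c,a,\theta)$ is uniform on $[f]\times[d]\times\{+,-\}$, and Eve receives
\[
\sigma_x=\proj c\otimes\Big((1-\epsilon)\proj a\otimes\proj{\psi_\theta}+\frac{\epsilon}{d-1}\sum_{y\neq a}\proj y\otimes\proj\varphi\Big).
\]
\end{cons}

For this channel we take $R=\log z$ and $r_\delta=(2k+2-\delta)\log z$, where $-\infty<\delta\leq2k+2$. Define
\[
G_k(\delta):=2k+1+\min\Big\{k\delta_+,\frac{1+\delta_+}{2k+3}\Big\},\qquad\delta_k:=\frac1{2k^2+3k-1}\leq\frac14 .
\]
The two terms in the minimum agree at $\delta=\delta_k$.

\begin{theo}[The exponent of Construction~\ref{cons}]\label{theo:example}
There is a constant $C_k$, depending only on $k$, such that the following statements hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For i.i.d.\ codebooks and every $\delta\leq2k+2$,
\[
\big|E^\pm(R,r_\delta)-G_k(\delta)\log z\big|\leq C_k .
\]
\item Forney's expression satisfies $\EF(R,r_0)\geq\big(G_k(0)+\frac1{2k+3}\big)\log z-\log2$.
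\item If $k\geq2$, there are $(k-1)$-wise independent codebooks for which
\[
E^+(R,r_{\delta_k})\leq\big(G_k(\delta_k)-\delta_k\big)\log z+C_k .
\]
\end{enumerate}
\end{theo}

\begin{coro}[Three obstructions]\label{coro:nogo}
Fix $k$, let $z$ be sufficiently large, and let $E^\pm$ refer to i.i.d.\ codebooks.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The exponent is not convex in the message rate:
\[
E^-(R,r_{\delta_k})>\tfrac12\big(E^+(R,r_0)+E^+(R,r_{2\delta_k})\big).
\]
Moreover, $E^+(R,r)<r$ at these three rates. Hence the exponents of $\Delta$ and of $1-\Ex[d_1]$ are not of the form $F$ or $\min\{r,F\}$ for any supremum $F$ of affine functions of $(R,r)$, however its coefficients depend on the channel.
\item The operator version of Forney's bound fails: $E^+(R,r_0)<\EF(R,r_0)$.
\item If $k\geq2$, some $(k-1)$-wise independent codebooks have a strictly smaller exponent at $(R,r_{\delta_k})$ than i.i.d.\ codebooks, both for $\Delta$ and for $1-\Ex[d_1]$.
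\end{enumerate}
\end{coro}

\begin{remark}
At all rates in Corollary~\ref{coro:nogo} we have $R+r<\log|\mathcal X|$. A legitimate receiver who gets $x$ without noise therefore decodes these codes with vanishing average error probability.
\end{remark}

The proof uses one more lemma, proved in Appendix~\ref{app:gram}. Its constant does not depend on $n$.

\begin{lemm}[Spans of few product vectors]\label{lemm:gram}
Let $\gamma>0$ be the least eigenvalue of the Gram matrix of $\psi_+,\psi_-,\varphi$. Let $\{v_j\}$ be at most $b$ vectors, each an $n$-fold tensor product of these three. The projection $P$ onto their span satisfies $P\leq\gamma^{-b}\sum_j\proj{v_j}$.
\end{lemm}

\begin{proof}[Proof of Theorem~\ref{theo:example}]
By Proposition~\ref{prop:reduction}, we may work with $\Gamma$. Write $A_n\lesssim A_n'$ if $\limsup_n\frac1n\log(A_n/A_n')$ is at most a constant that depends only on $k$. Thus factors $\e^{o(n)}$ may depend on $z$ and $\delta$. Put $D=fd=z^{2k+3}$. Then
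\[
ND^{-n}=z^{-n\delta+o(n)},\qquad LD^{-n}=z^{-n(2k+2)+o(n)}.
\]
Also put
\[
\bar\psi:=\tfrac12\big(\proj{\psi_+}+\proj{\psi_-}\big)=(1-z^{-1})\proj0+z^{-1}\proj1 .
\]
We have $|\langle\psi_\pm|\varphi\rangle|^2=1/(2z)$ and $\langle\psi_+|\psi_-\rangle\geq1/2$.

\emph{Step 1: reduction to one block.} All states $\tau_j$ are block diagonal in the classical outputs $(c^n,y^n)$. Fix one of the $D^n$ blocks. Say that a codeword \emph{has $\ell$ errors} if its first component is $c^n$ and its second component differs from $y^n$ in exactly $\ell$ positions. The block of $\tau_j$ is then $w_j\proj{v_j}$. Here $v_j$ is the product vector with factor $\varphi$ at the errors and the appropriate $\psi_\pm$ elsewhere, and $w_j=\beta_\ell$. This weight and the probability of having $\ell$ errors are
\[
\beta_\ell=(1-\epsilon)^{n-\ell}\Big(\frac\epsilon{d-1}\Big)^\ell,\qquad\pi_\ell=\binom n\ell(d-1)^\ell D^{-n}.
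\]
If the first component is not $c^n$, we set $w_j=0$ and $v_j=0$. For i.i.d.\ codebooks, symmetry gives
\begin{equation}\label{eq:block}
\Gamma=D^n\,\Ex\Tr\big[w_1\proj{v_1}\wedge B\big],\qquad B:=\frac1M\sum_{j\geq2}w_j\proj{v_j}.
\end{equation}
We call the codewords $j\geq2$ \emph{competitors}.

We record two estimates. First, $D^n\Ex[\proj{v_1}]=(\bar\psi+(d-1)\proj\varphi)^{\otimes n}$. Each tensor factor has expectation value at most $z$ in $\psi_\pm$ and at most $z^2$ in $\varphi$. For a fixed competitor with $\ell$ errors, averaging over the first codeword therefore gives
\begin{equation}\label{eq:overlap}
D^n\,\Ex\big[|\langle v_1|v_j\rangle|^2\,\big|\,v_j\big]\leq z^{n+\ell}.
\end{equation}
Second, for $0\leq\alpha\leq1$, each of the $D$ blocks of $\Sigma_\alpha$ is at most $D^{-1}(\bar\psi+z^{2-(2k+3)\alpha}\proj\varphi)$. From now on let $\alpha=1/(2k+3)$. Then
\begin{equation}\label{eq:pair}
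\Tr[\Sigma_\alpha\Sigma_{1-\alpha}]\leq D^{-1}\Tr\big[(\bar\psi+z\proj\varphi)(\bar\psi+z^{-2k}\proj\varphi)\big]\leq2D^{-1}.
\end{equation}
Taking $t=1$ and $s=1-\alpha$ in the definition of $\EF$ proves (ii).

\emph{Step 2: the upper bound on $\Gamma$.} Use the test $\proj{v_1}$ in \eqref{eq:block}. By \eqref{eq:overlap} and $D^n\pi_\ell\beta_\ell\leq\binom n\ell\epsilon^\ell$,
\begin{equation}\label{eq:crude}
\Gamma\leq LD^{-n}\sum_{\ell=0}^n\binom n\ell\epsilon^\ell z^{n+\ell}\lesssim z^{-n(2k+1)}.
\end{equation}
This is the required bound for $\delta\leq0$.

Now let $\delta>0$, and define a real number $\ell_0$ by $Nd^{\ell_0}D^{-n}=4^{-n}$. Thus $z^{\ell_0}=2^{-n}z^{n\delta/2+o(n)}$. Call a competitor with $\ell$ errors \emph{near} if $\ell\leq\ell_0$ and \emph{far} otherwise. The expected number of near competitors is at most
\begin{equation}\label{eq:near}
\sum_{\ell\leq\ell_0}N\pi_\ell\leq2^{-n}.
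\end{equation}
Let $b=(2k+2)\log_2z$, an integer independent of $n$. By independence and the union bound, there are more than $b$ near competitors with probability at most $2^{-nb}$. On this event we bound the testing error by $w_1$. Since $D^n\Ex[w_1]=1$, the event contributes at most $z^{-n(2k+2)}\leq z^{-nG_k(\delta)}$ to $\Gamma$.

Suppose next that there are at most $b$ near competitors and that $v_1\neq0$. Call a near competitor \emph{heavy} if $w_j/M>w_1$. Let $P$ project onto the span of the heavy vectors, and put $v'=(\id-P)v_1$. Projecting away the vectors of larger weight is an idea from multiple hypothesis testing \cite{NS11,Li16}; here we apply it only to the near competitors.

The test $\proj{v'}$ has first error $w_1(1-\|v'\|^4)\leq2w_1\|Pv_1\|^2$. It vanishes on the heavy vectors, and for every other competitor
\[
|\langle v'|v_j\rangle|^2\leq2|\langle v_1|v_j\rangle|^2+2\|Pv_1\|^2 .
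\]
The near competitors that are not heavy have total weight at most $bw_1$ in $B$. Hence
\begin{align*}
\Tr\big[w_1\proj{v_1}\wedge B\big]
&\leq2\|Pv_1\|^2\Big((b+1)w_1+\sum_{j\text{ far}}\frac{w_j}M\Big)+2\sum_{j\text{ not heavy}}\frac{w_j}M|\langle v_1|v_j\rangle|^2\\
&\leq2(b+1)\gamma^{-b}\,(X_1+X_2+X_3).
\end{align*}
The second line uses Lemma~\ref{lemm:gram}, with
\begin{gather*}
X_1=\sum_{j\text{ near}}\min\Big\{w_1,\frac{w_j}M\Big\}|\langle v_1|v_j\rangle|^2,\qquad
X_2=\sum_{j\text{ far}}\frac{w_j}M|\langle v_1|v_j\rangle|^2,\\
X_3=\sum_{j\text{ far}}\ \sum_{j'\text{ near}}\frac{w_j}M|\langle v_1|v_{j'}\rangle|^2 .
\end{gather*}
The bound is trivial when $v_1=0$, and its prefactor does not depend on $n$.

For $X_1$, we bound the minimum by $w_1^\alpha(w_j/M)^{1-\alpha}$ and use \eqref{eq:pair}:
\[
D^n\Ex[X_1]\leq LM^\alpha\big(\Tr[\Sigma_\alpha\Sigma_{1-\alpha}]\big)^n\lesssim z^{-n\left(2k+1+\frac{1+\delta}{2k+3}\right)}.
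\]
For $X_2$, we restrict the sum in \eqref{eq:crude} to $\ell>\ell_0$ and use $\epsilon z=z^{-2k}$:
\[
D^n\Ex[X_2]\leq LD^{-n}(2z)^nz^{-2k\ell_0}\lesssim z^{-n(2k+1+k\delta)}.
\]
In $X_3$ the indices $1,j,j'$ are distinct. Independence, \eqref{eq:overlap}, and \eqref{eq:near} give
\[
D^n\Ex[X_3]\leq\Big(L\sum_{\ell>\ell_0}\pi_\ell\beta_\ell\Big)\Big(\sum_{\ell\leq\ell_0}N\pi_\ell z^{n+\ell}\Big)
\leq LD^{-n}2^n\epsilon^{\ell_0}\cdot2^{-n}z^{n+\ell_0}\lesssim z^{-n(2k+1+k\delta)}.
\]
Altogether, $\Gamma\lesssim z^{-nG_k(\delta)}$.

\emph{Step 3: a lower bound from one competitor.} By monotonicity and \eqref{eq:ns}, for unit vectors $v,\chi$ and $w,\lambda>0$,
\begin{equation}\label{eq:rankone}
B\geq\lambda\proj\chi\quad\Longrightarrow\quad\Tr\big[w\proj v\wedge B\big]\geq\tfrac12\min\{w,\lambda\}\,|\langle v|\chi\rangle|^2 .
\end{equation}
Let $0\leq\delta\leq2k+2$ and $\ell=\lceil n(2k+2-\delta)/(2k+3)\rceil$. Then $\beta_\ell\lesssim\beta_0/M$. Some competitor has no errors with probability at least $\frac12\min\{1,(N-1)D^{-n}\}\gtrsim z^{-n\delta}$. If the first codeword has $\ell$ errors, its squared overlap with that competitor is at least $4^{-n}z^{-\ell}$. Thus \eqref{eq:block} and \eqref{eq:rankone} give
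\begin{equation}\label{eq:single}
\Gamma\gtrsim D^n\pi_\ell\beta_\ell\,z^{-\ell-n\delta}\gtrsim z^{-(2k+2)\ell-n\delta}\gtrsim z^{-n\left(2k+1+\frac{1+\delta}{2k+3}\right)}.
\end{equation}

\emph{Step 4: a lower bound from a group of competitors.} Let $\delta\leq1/4$, and let $\ell$ now be the least nonnegative integer with
\begin{equation}\label{eq:ell}
(N-1)(d-1)^\ell D^{-n}\geq4^n .
\end{equation}
Since $(d-1)z^{-1/4}>4$, we have $\ell<n$ for large $n$. By minimality, $d^\ell\lesssim z^{n\delta_+}$.

Consider the competitors whose errors occupy exactly the first $\ell$ positions. Sort them by their signs $\theta$ on the other $n-\ell$ positions. The size of each class is binomial with mean at least $2^n$. By the Chernoff bound, all classes have at least half their mean size, except with probability $2^n\exp(-2^n/8)$. In that case
\[
B\geq\frac{N-1}{2M}(d-1)^\ell D^{-n}\beta_\ell\;\proj\varphi^{\otimes\ell}\otimes\bar\psi^{\otimes(n-\ell)}\geq\lambda\proj\chi,
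\]
where $|\chi\rangle=|\varphi\rangle^{\otimes\ell}\otimes|1\rangle^{\otimes(n-\ell)}$ and $\lambda\gtrsim LD^{-n}\epsilon^\ell z^{\ell-n}\gtrsim D^{-n}z^{-2k\ell}$.

Independently, the first codeword has $n$ errors with probability $\pi_n$. Then $v_1=\varphi^{\otimes n}$, $w_1\geq D^{-n}$, and $|\langle v_1|\chi\rangle|^2\geq2^{-n}$. By \eqref{eq:rankone},
\begin{equation}\label{eq:group}
\Gamma\gtrsim(d-1)^nD^{-n}z^{-2k\ell}\gtrsim z^{-n(2k+1+k\delta_+)}.
\end{equation}
We use \eqref{eq:group} for $\delta\leq\delta_k$ and \eqref{eq:single} for $\delta\geq\delta_k$. Together with Step 2, this proves (i).

\emph{Step 5: codebooks with limited independence.} Let $k\geq2$ and $\delta=\delta_k$, let $n$ be large, and take $\ell$ as in \eqref{eq:ell}. Since $d$ is a power of two, we can identify $[d]^\ell$ with a finite field $\mathbb F$. Since $N\leq D^n$ for large $n$, we have $4^n\leq|\mathbb F|\lesssim z^{n\delta}$.

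We draw the codebook in two stages. In the first stage, draw all symbols except $a_1,\dots,a_\ell$ independently and uniformly for every codeword. Group the codewords by the value of $(c_1,\dots,c_n,a_{\ell+1},\dots,a_n)$. Cut each group, in order of index, into \emph{packets} of size $|\mathbb F|$; the last packet may be smaller.

In the second stage, draw for each packet an independent uniform polynomial over $\mathbb F$ of degree at most $k-2$. Evaluate it at distinct prescribed points, one for each member of the packet, and let the value be that member's $(a_1,\dots,a_\ell)$. Conditionally on the first stage, any $k-1$ of these values are independent and uniform. Thus the codebook is $(k-1)$-wise independent with uniform marginals.

Fix an index $i$ and a block $(c^n,y^n)$. Condition on the event, of probability $\pi_n$, that codeword $i$ has $n$ errors. Since $\ell<n$, this codeword is outside the group labeled $(c^n,y_{\ell+1},\dots,y_n)$. The conditioning therefore affects neither the first stage of the other codewords nor the polynomials of that group.

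By \eqref{eq:ell}, the size of the group is binomial with mean at least $4^n$. The signs are independent of the grouping. So, with probability tending to one, its first packet has at least $3^n$ members and contains all $2^n$ sign sequences. The polynomial of this packet equals the constant $(y_1,\dots,y_\ell)$ with probability $|\mathbb F|^{-(k-1)}$. In that case no member of the packet has an error, and the block of $B_i$ is at least
\[
\frac{\beta_0}M(2\bar\psi)^{\otimes n}\geq\lambda\proj1^{\otimes n},\qquad\text{where }\lambda\gtrsim M^{-1}z^{-n}\gtrsim D^{-n}.
\]
Apply \eqref{eq:rankone}, sum over the blocks, and average over $i$. This gives
\[
\Gamma\gtrsim|\mathbb F|^{-(k-1)}(d-1)^nD^{-n}\gtrsim z^{-n(2k+1+(k-1)\delta_k)},
\]
which proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:nogo}]
We have
\[
G_k(\delta_k)-\frac{G_k(0)+G_k(2\delta_k)}2=\frac{\delta_k}2\Big(k-\frac1{2k+3}\Big)>0 .
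\]
For $0\leq\delta\leq2\delta_k\leq\frac12$ we also have $G_k(\delta)\leq2k+1.3$ and $r_\delta\geq(2k+1.5)\log z$. These gaps, and those in Theorem~\ref{theo:example}(ii) and (iii), contribute positive multiples of $\log z$, whereas $C_k$ does not depend on $z$. All the strict inequalities therefore hold for large $z$.

Finally, suppose that one of the exponents in (a) were $F$ or $\min\{r,F\}$. It is smaller than $r$ at the three rates, so it would equal $F$ there. This is impossible because a supremum of affine functions is convex.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

Once it is measured from the true maximum $1-1/M$, the wiretap strong converse of \cite{SGC22} has the exact exponent at large message rates. At smaller message rates the exponent can be larger, by a factor of at most two, and this factor is optimal. For commuting or irreducibly covariant states the exponent is Forney's. For general states it need not be convex in the message rate, and no fixed order of independence determines it for all channels. This separates wiretap leakage from privacy amplification, where $2$-universality and one R\'enyi quantity determine the strong converse exponent \cite{RC26,CGLQ26}.

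We have not determined the exponent of a general channel in the range $0<r\leq\kappa-R$, nor shown that $E^-=E^+$ there. By Corollary~\ref{coro:nogo}, a general answer cannot be a single Legendre transform. All our exponents concern averages over random codes, and we make no claim about optimal codes.

\appendix
\section{Auxiliary Proofs}\label{sec:proofs}

\subsection{Proof of the one-shot reduction}\label{app:reduction}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
It suffices to treat a fixed codebook. The set $S=h^{-1}(1)$ is a uniform $L$-subset of $[N]$.

For the upper bound, put $A=L\omega_1=\sum_{i\in S}\tau_i$, $A'=L\omega_1'$, and $W=(A+A')^{-1/2}$. Then
\[
\Tr[A\wedge A']\overset{(a)}{\leq}2\Tr[AWA'W]\leq2\sum_{i\in S}\Tr[\tau_iW(A+A'-\tau_i)W]\overset{(b)}{\leq}2\sum_{i\in S}\Tr[\tau_i\wedge(A+A'-\tau_i)].
\]
Here (a) uses the test $WAW$, and (b) is \eqref{eq:pgm}. Given $i\in S$, the mean coefficient of each $\tau_j$ with $j\neq i$ in $A+A'-\tau_i$ is
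\[
\frac{L-1}{N-1}+\frac{N-L}{(N-1)(M-1)}=\frac{2L-1}{N-1}\leq\frac2M .
\]
Concavity gives $\Delta\leq\frac2N\sum_i\Tr[\tau_i\wedge2B_i]\leq4\Gamma$.

For the lower bound, note that every Hermitian operator $T$ satisfies
\begin{equation}\label{eq:quadratic}
\Tr[A\wedge B]\leq2\Tr[A(\id-T)^2+BT^2],\qquad A,B\geq0.
\end{equation}
Indeed, measure in an eigenbasis of $T$ and use $(1-t)^2+t^2\geq1/2$.

Now let $T=T(S)$ be an optimal test for $\omega_1$ against $\omega_1'$. Let $\xi_i$ be the indicator of $i\in S$, and put
\[
q=\frac1M,\qquad\eta_i=\frac{\xi_i-q}{q(1-q)},\qquad Y_j=T-\xi_j\id,\qquad T_i=\frac{N-1}N\Ex[\eta_iT]+\frac1N\id .
\]
We have $\Ex[\eta_i\xi_i]=1$, and $\Ex[\eta_i\xi_j]=-1/(N-1)$ for $j\neq i$. Therefore
\begin{equation}\label{eq:Ti}
\frac{N-1}N\Ex[\eta_iY_j]=\begin{cases}T_i-\id,&j=i,\\ T_i,&j\neq i.\end{cases}
\end{equation}
The operator $F_i:=-\Ex[\eta_iY_i]=\Ex[\id-T\mid\xi_i=1]+\Ex[T\mid\xi_i=0]$ lies between $0$ and $2\cdot\id$. By the choice of $T$, it satisfies $\frac1N\sum_i\Tr[\tau_iF_i]=\Delta$. Hence
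\begin{equation}\label{eq:diag}
\frac1N\sum_i\Tr[\tau_i(\id-T_i)^2]\leq2\Delta .
\end{equation}
Since $0\leq T\leq\id$ and $L\leq N-L$, we also have
\[
\sum_j\Ex\Tr[\tau_jY_j^2]\leq L\,\Ex\Tr[\omega_1(\id-T)]+(N-L)\,\Ex\Tr[\omega_1'T]\leq(N-L)\Delta .
\]
The Gram matrix $(\Ex[\eta_i\eta_j])_{i,j}$ has norm $\frac{N}{(N-1)q(1-q)}$. Apply Bessel's inequality, with this constant, to the random vector $Y_j\tau_j^{1/2}$ in the Hilbert--Schmidt space. By \eqref{eq:Ti},
\[
\sum_{i\neq j}\Tr[\tau_jT_i^2]\leq\frac1{q(1-q)}\Ex\Tr[\tau_jY_j^2].
\]
Summing over $j$ and multiplying by $q/N$ gives $\frac1N\sum_i\Tr[B_iT_i^2]\leq\Delta$. With \eqref{eq:quadratic} and \eqref{eq:diag}, this proves $\Gamma\leq6\Delta$.
\end{proof}

\subsection{Proof of the second moment inequality}\label{app:second}

\begin{proof}[Proof of Lemma~\ref{lemm:second}]
The row operator $V=(\id,A_1^{1/2},A_2^{1/2},\dots)$ satisfies $VV^\dagger=\id+S$ and $V^\dagger(VV^\dagger)^{-1}V\leq\id$. For any vectors $v$ and $u_j$, it follows that
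\[
\langle v|(\id+S)^{-1}|v\rangle\leq\Big\|v-\sum_jA_j^{1/2}u_j\Big\|^2+\sum_j\|u_j\|^2 .
\]
Put $C_j=A_j(\id+A_j)^{-1}$, and choose $g=(\id+\Psi)^{-1}v$ and $u_j=A_j^{1/2}(\id+A_j)^{-1}g$. The vector $v-\sum_jC_jg$ has mean $g$. By pairwise independence, its variance is at most $\sum_j\Ex\|C_jg\|^2$. Since $\|C_jg\|^2+\|u_j\|^2=\langle g|C_j|g\rangle$, we obtain
\[
\Ex\langle v|(\id+S)^{-1}|v\rangle\leq\|g\|^2+\langle g|\Psi|g\rangle=\langle v|(\id+\Psi)^{-1}|v\rangle .
\]
Subtracting both sides from $\|v\|^2$ proves the claim.
\end{proof}

\subsection{Proof of the tilting lemma}\label{app:tilt}

\begin{proof}[Proof of Lemma~\ref{lemm:tilt}]
The upper bound follows from $\min\{1,\e^y\}\leq\e^{ty}$ for $t\in[0,1]$. For the lower bound, let $t_*$ minimize $\phi$ on $[0,1]$, and put $a=\phi'(t_*)$. First-order optimality gives $\min\{0,a\}=t_*a$, including when $t_*$ is an endpoint.

Let $\tilde\Ex$ denote expectation under the law tilted by $\e^{t_*Y_n}$. Under this law, the normalized logarithmic moment generating function converges near zero to $\phi(t_*+\cdot)-\phi(t_*)$. The exponential Markov inequality then shows that $Y_n/n\to a$ in probability. Finally,
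\[
\Ex[\min\{1,\e^{Y_n}\}]=\Ex[\e^{t_*Y_n}]\;\tilde\Ex\big[\e^{\min\{0,Y_n\}-t_*Y_n}\big].
\]
The function $y\mapsto\min\{0,y\}-t_*y$ is $1$-Lipschitz and vanishes at $na$. Hence the second factor is at least $\e^{-o(n)}$.
\end{proof}

\subsection{Proof of the bound on spans}\label{app:gram}

\begin{proof}[Proof of Lemma~\ref{lemm:gram}]
After removing repetitions, the vectors are labeled by at most $b$ distinct words over three letters. There is a set of at most $b$ positions on which these words remain distinct. To find it, repeatedly add a position that separates two words not yet separated; each step increases the number of distinct restrictions.

The Gram matrix of the tensor factors at these positions is a principal submatrix of a tensor power of the single-letter Gram matrix. Since $\gamma\leq1$, it is at least $\gamma^b\id$. The full Gram matrix is its entrywise product with a positive semidefinite matrix that has unit diagonal. By the Schur product theorem, the full Gram matrix is also at least $\gamma^b\id$. Its eigenvalues are the nonzero eigenvalues of $\sum_j\proj{v_j}$, which proves the claim.
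\end{proof}

\end{document}
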